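\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\xb}{\bar x}
\newcommand{\xt}{\tilde x}
\newcommand{\ft}{\tilde f}

\title{A Short Convergence Proof for Distributed Non-convex Optimization
with Localization and Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kao and Subramanian extended the distributed non-convex method NEXT so that
nodes store only the variables they depend on, and so that non-Lipschitz
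gradients are handled by successive smoothing. We give a short, self-contained
convergence proof for their algorithm, which treats it as a conditional gradient
method. Their theorem cannot be proved verbatim: its consensus and boundary
assertions hold, but its stationarity assertion is false as printed. We prove
stationarity under four additional conditions, and show by counterexample that
none of them can be omitted. In return, the proof needs less from the step sizes,
and it makes no essential use of strong convexity.
\end{abstract}

\section{Introduction}

In distributed optimization, the nodes of a network minimize a sum of private
objectives by exchanging messages with their neighbors. For non-convex objectives
a basic method is NEXT, due to Di Lorenzo and Scutari \cite{NEXT}, which combines
convex surrogates with gradient tracking. Kao and Subramanian \cite{KS} added two
features. A node keeps only the blocks of the variable that enter its objective,
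and the objective is replaced at time $n$ by a smooth approximation whose
Lipschitz constant may grow with $n$.

Their main result \cite[Theorem 3.1]{KS} says that the nodes reach consensus and
that limit points are stationary. The argument follows \cite{NEXT}. It builds a
second tracking system along the averaged iterates, compares three best-response
maps, checks six auxiliary conditions on series, and ends with epi-convergence.
We know of no other proof. The later Lyapunov analysis of Scutari and Sun
\cite{SONATA} treats fixed objectives with Lipschitz gradients, and has no
localization.

In this paper we dispense with all of those constructions. On a compact set each
step has length $O(\alpha_n)$, whatever the subproblem returns, so the consensus
and tracking errors can be bounded directly. We then compare \emph{values} of the
subproblem instead of its minimizers. Near a non-stationary point, one fixed test
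point shows that the objective falls by a multiple of $\alpha_n$, hence by a
multiple of the distance traveled. The iterates can then neither leave the
neighborhood nor stay in it.

The statement itself needs correcting. Under the printed hypotheses, stationarity
can fail for a linear function of one variable, and for a strongly convex
quadratic shared by two nodes. We therefore prove the consensus and boundary
assertions as printed, and the stationarity assertion under the additional
conditions (R1)--(R4) below. Each of these corresponds to a step that the argument
in \cite{KS} takes without sufficient justification.

Several ingredients are known. Wai, Lafond, Scaglione and Moulines \cite{DeFW}
analyze gradient tracking on a compact set as an inexact Frank--Wolfe method, with
linear surrogates and a fixed smooth objective; theirs is the analysis closest to
ours. Our gap is a version of the model improvement of Malitsky and Ochs
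\cite{MO}, and (R2) is a local analogue of their growth condition. Condition (R3)
is a form of gradient consistency from the theory of smoothing \cite{Chen}. For
centralized Frank--Wolfe with smoothing, see \cite{SMW}. The final trapping and
level-crossing arguments are classical; compare \cite{BT} and
\cite[Proposition 6.4]{Benaim}.

Section~\ref{sec:pre} gives the setting, and Section~\ref{sec:main} the algorithm
and the theorem. Section~\ref{sec:dis} contains the counterexamples and treats
unbounded constraint sets. Section~\ref{sec:conc} concludes. The proof is in
Appendix~\ref{app:proof}, and the one lemma it uses is proved in
Appendix~\ref{app:lemma}.

\section{Preliminaries}\label{sec:pre}

The nodes $i\in\N=\{1,\dots,I\}$ are to solve
\[
\min_{x\in\K}\ U(x)=F(x)+G(x),\qquad F=\sum_{i=1}^I f_i .
\]

\noindent\textbf{Assumption A.} The set $\K$ is compact and convex, with more than
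one point. The function $G$ is finite and convex.

\medskip
Compactness is the convention adopted in \cite[Assumption A3]{KS}, whose theorem
also takes maxima over $\K$. We return to it in Section~\ref{sec:unb}.

\begin{definition}
A point $x^*\in\K$ is \emph{stationary} if $\nabla F(x^*)$ is finite and some
$g\in\partial G(x^*)$ satisfies $(\nabla F(x^*)+g)^T(u-x^*)\ge0$ for all
$u\in\K$.
\end{definition}

By the optimality condition for convex programs, this says that $x^*$ minimizes
$u\mapsto\nabla F(x^*)^Tu+G(u)$ over $\K$.

\section{Main Result}\label{sec:main}

\subsection{Localization Setting and Assumptions}

The variable consists of blocks $x^1,\dots,x^M,x^c$, and $\K=\prod_m\K_m$. The
function $f_i$ depends only on the blocks in a set $\Sc_i\ni c$, and $G$ depends
only on $x^c$. Block $m$ is held by the nodes in $\N_m=\{i:m\in\Sc_i\}$, and
$I_m=|\N_m|\ge1$. We write $\nabla_m$ for the gradient in block $m$.

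\medskip
\noindent\textbf{Assumption L.} Each $W^m[n]=(w^m_{ij}[n])_{i,j\in\N_m}$ is doubly
stochastic with positive diagonal, and its non-zero entries are at least
$\vartheta>0$. There is an integer $B$ such that, for every $m$ and $k$, the
non-zero entries at the times $kB\le n<(k+1)B$ together form a strongly connected
graph on $\N_m$.

\medskip
This covers fixed connected graphs and the time-varying graphs of
\cite[Appendix A]{KS}. As in \cite{NEXT}, a node counts as its own neighbor.

\subsection{Approximation Setting and Assumptions}

At time $n$, node $i$ uses an approximation $f_{i,n}$ of $f_i$ and a
differentiable surrogate $\ft_{i,n}(\cdot\,;v)$ of $f_{i,n}$. Both involve only
the blocks in $\Sc_i$.

\medskip
\noindent\textbf{Assumption N.} The gradient $\nabla f_{i,n}$ is $L_n$-Lipschitz,
with $L_n>0$ non-decreasing, and $f_{i,n}\to f_i$ uniformly on $\K$.

\medskip
\noindent\textbf{Assumption F$'$.} The function $\ft_{i,n}(\cdot\,;v)$ is strongly
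convex with constant $\tau_n>0$, the map $\nabla\ft_{i,n}(u;\cdot)$ is
$L_n$-Lipschitz, and $\nabla\ft_{i,n}(v;v)=\nabla f_{i,n}(v)$.

\medskip
Our $L_n$ and $\tau_n$ are the $L_n^{\max}$ and $\tau_n^{\min}$ of \cite{KS}. Put
$F_n=\sum_if_{i,n}$, $U_n=F_n+G$, $\zeta_0=\eta_0=0$, and
\begin{gather*}
\zeta_n=\sup_\K|F_n-F_{n-1}|,\qquad
\eta_n=\max_i\sup_\K\|\nabla f_{i,n}-\nabla f_{i,n-1}\|,\\
D_{i,n}(u;v)=\ft_{i,n}(u;v)-\ft_{i,n}(v;v)-\nabla f_{i,n}(v)^T(u-v)\ \ge0 .
\end{gather*}

\subsection{The Algorithm and the Convergence Theorem}

Node $i$ holds $x_i^m[n]\in\K_m$ and $y_i^m[n]$ for $m\in\Sc_i$. Let
$g_i[n]=\nabla f_{i,n}(x_i[n])$ and $y_i[0]=g_i[0]$. At time $n$, let $\xt_i[n]$
minimize
\begin{equation}\label{eq:sub}
\ft_{i,n}(u;x_i[n])+\sum_{m\in\Sc_i}(I_my_i^m[n]-g_i^m[n])^Tu^m+G(u^c)
\end{equation}
over $\prod_{m\in\Sc_i}\K_m$. The node finds $x_i^{m,inx}[n]\in\K_m$ within
distance $\epsilon_n$ of $\xt_i^m[n]$. With $\alpha_n\in(0,1]$, it updates
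\begin{align}
x_i^m[n+1]&=\sum_{j\in\N_m}w^m_{ij}[n]\Big(x_j^m[n]
 +\theta_m\alpha_n\big(x_j^{m,inx}[n]-x_j^m[n]\big)\Big),\label{eq:x}\\
y_i^m[n+1]&=\sum_{j\in\N_m}w^m_{ij}[n]\,y_j^m[n]+g_i^m[n+1]-g_i^m[n].\label{eq:y}
\end{align}
The output $\xb[n]$ has blocks $\xb^m[n]=I_m^{-1}\sum_{i\in\N_m}x_i^m[n]$.

The algorithm of \cite{KS} is the case $\theta_m=1$; we allow any constants
$\theta_m\in(0,1]$. We understand the inexact solutions to be feasible. We take
$\epsilon_n$ to be the largest of the nodes' tolerances, and read the minimum in
\cite{KS} as a misprint.

Part (a) of \cite[Theorem 3.1]{KS} assumes
\begin{equation}\label{eq:Sa}
\sum_nL_n^3\frac{\alpha_n^2}{\tau_n^2}<\infty,\qquad
\sum_n\tau_n\alpha_n=\infty,\qquad \sum_n\alpha_nL_n\epsilon_n<\infty .
\end{equation}
It also assumes that the $\nabla f_i$ are bounded, that
$\nabla f_{i,n}\to\nabla f_i$ pointwise, and that the $f_i$ have convex surrogates
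satisfying a coercivity condition. It asserts consensus, boundedness, and
stationarity of all limit points. Part (b) replaces the gradient bound by
$\nabla F_n\to\nabla F$ and
\begin{equation}\label{eq:Sb}
\frac{\alpha_nL_n^5}{\tau_n^3}\to0,\qquad\frac{\eta_n}{\tau_n}\to0,\qquad
\sum_n\frac{\alpha_nL_n\eta_n}{\tau_n}<\infty,\qquad\sum_n\zeta_n<\infty .
\end{equation}
It asserts the same, except at boundary points where $\nabla F$ is infinite. Part
(c) concerns those points.

The conditions we add are the following. Let $\omega_m=\theta_m/I_m$, and group
the blocks into \emph{classes} according to the value of $\omega_m$. Let
$\rho\in(0,1)$ be the mixing rate in Lemma~\ref{lem:mix}, and for a sequence $a$
write $\hat a_n=\sum_{l=0}^n\rho^{n-l}a_l$.

\medskip
\noindent\textbf{Conditions R.}
\begin{itemize}
\item[(R1)] Each $\ft_{i,n}(\cdot\,;v)$ is a sum of functions, each involving the
blocks of only one class.
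\item[(R2)] For every $i$, \
$\limsup_{n\to\infty,\,v\to x^*}D_{i,n}(u;v)=o(\|u-x^*\|)$ as $u\to x^*$ in $\K$.
\item[(R3)] As $n\to\infty$ and $v\to x^*$ in $\K$, either $\nabla F_n(v)$ tends
to a finite $\nabla F(x^*)$, or $x^*$ is interior and
$\|\nabla F_n(v)\|\to\|\nabla F(x^*)\|=\infty$.
\item[(R4)] $\sum_n\zeta_n<\infty$ and $\sum_n\alpha_n\hat\eta_n<\infty$.
\end{itemize}
We call $x^*\in\K$ \emph{regular} if it satisfies (R2) and (R3).

\begin{theorem}\label{thm:main}
Let Assumptions A, L, N, F$'$ and \eqref{eq:Sa} hold. Then $\xb[n]$ is bounded,
and $\|x_i^m[n]-\xb^m[n]\|\to0$ for all $m$ and $i\in\N_m$. If (R1) also holds,
then we have the following.
\begin{itemize}
\item[(a)] Suppose that $\nabla f_{i,n}\to\nabla f_i$ uniformly on $\K$ for every
$i$, and that all points are regular. Then some limit point of $\xb[n]$ is
stationary. All of them are, provided that either (R4) holds or the set of values
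of $U$ at stationary points has empty interior.
\item[(b)] Suppose that (R4) holds, with no bound on the $\nabla f_i$. Then every
regular limit point of $\xb[n]$, in the interior or on the boundary, is
stationary.
\item[(c)] Even under \eqref{eq:Sb} and (R4), a boundary limit point with
$\|\nabla F\|=\infty$ may or may not be a local minimum.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}, and Example~\ref{ex:c} for part (c).
\end{proof}

\begin{remark}
The proof uses \eqref{eq:Sa}, strong convexity and the Lipschitz condition in F$'$
only to obtain
\begin{equation}\label{eq:weak}
\sum_n\alpha_n=\infty,\qquad\sum_n(L_n\alpha_n)^2<\infty,\qquad
\sum_n\alpha_nL_n\epsilon_n<\infty ,
\end{equation}
or, for consensus, just $\sum_n\alpha_n^2<\infty$. So under \eqref{eq:weak} the
theorem holds for merely convex surrogates, linear ones included. The two limit
conditions in \eqref{eq:Sb} are not needed.
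\end{remark}

\section{Discussions}\label{sec:dis}

\subsection{When Conditions R Hold}

For the original algorithm, (R1) holds if there is one block, if all $I_m$ are
equal, or if the surrogates are separable across blocks. With $\theta_m=I_m/I$
there is a single class, so (R1) holds for \emph{all} surrogates. A similar
blockwise rescaling is used in the coupled diffusion method of Alghunaim and Sayed
\cite{AS}.

The \emph{standard surrogate of curvature $q$} is
\[
\ft_{i,n}(u;v)=f_{i,n}(v)+\nabla f_{i,n}(v)^T(u-v)+\tfrac q2\|u-v\|^2 .
\]
It satisfies (R1), and it satisfies (R2) everywhere if $q$ stays bounded.
Condition (R2) also holds if, uniformly near $x^*$, we have
$\nabla f_{i,n}\to\nabla f_i$ and $\ft_{i,n}\to\ft_i$, where $\ft_i$ is continuous
and $\nabla\ft_i(x^*;x^*)=\nabla f_i(x^*)$. Indeed, the limit of $D_{i,n}$ is then
the first-order remainder of $\ft_i(\cdot\,;x^*)$. Convergence of the surrogates
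is used, though not assumed, in \cite[Appendix B.7]{KS}.

Condition (R3) holds if $\nabla F_n\to\nabla F$ uniformly near $x^*$. Condition
(R4) follows from \eqref{eq:Sb} whenever $\alpha_n$ is non-increasing, because then
$\sum\alpha_n\hat\eta_n\le(1-\rho)^{-1}\sum\alpha_n\eta_n$, and $\tau_n\le2L_n$ by
\eqref{eq:tauL}. Thus, for standard surrogates of bounded curvature and
non-increasing steps, part (b) holds as printed at every point near which
$\nabla F_n$ converges uniformly.

\subsection{Examples Showing That Conditions R Are Needed}

Each example below satisfies the printed hypotheses of both (a) and (b), violates
only one of (R1)--(R4), and has a non-stationary limit point. Always $G=0$ and
$\theta_m=1$. Unless stated otherwise there is one node, $\alpha_n=1/(n+1)$,
$\epsilon_n=0$, $\tau_n=1$, and the surrogate is standard with curvature $1$. We
write $c_n=(n+1)^{-1/10}$.

\begin{example}[Coupled blocks; (R1) fails]\label{ex:1}
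Let $x=(x^1,x^c)\in[-1,1]^2$, $\N_1=\{1\}$ and $\N_c=\{1,2\}$, and let all entries
of $W^c$ be $1/2$. Take $f_{1,n}=f_1=\frac12x^TAx$ and $f_{2,n}=f_2=0$. Node 2 uses
the standard surrogate, and node 1 adds $\frac12(u-v)^TH(u-v)$ to its
linearization. Here
\[
A=\begin{bmatrix}22&-21\\-21&22\end{bmatrix},\qquad
H^{-1}=\begin{bmatrix}50&70\\70&99\end{bmatrix}.
\]
Both matrices are positive definite, and $0$ is the only stationary point. Let
$\alpha_n=\alpha_0/(n+1)$, and start the nodes in agreement at $x[0]\neq0$. They
then agree at all times.

Put $x[-1]=0$. By \eqref{eq:y},
$I_my_i^m[n]=\nabla_mF(x[n])+O(\|x[n]-x[n-1]\|)$. Comparing \eqref{eq:sub} at
$\xt_i$ and at $x_i$ gives $\|\xt_i-x_i\|=O(\|y_i\|)$. Hence
\[
\|x[n+1]-x[n]\|\le C\alpha_n\big(\|x[n]\|+\|x[n]-x[n-1]\|\big),
\]
with $C\ge1$ independent of $\alpha_0$. Take $\alpha_0=1/(4C)$. By induction,
$\|x[n]-x[n-1]\|\le\|x[n]\|$ and $\|x[n+1]\|\ge\|x[n]\|/2>0$. It follows that
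$\|x[n]-x[n-1]\|=o(\|x[n]\|)$.

Suppose that $x[n]\to0$. The constraints are eventually inactive, so
\[
x[n+1]=x[n]-\alpha_n\big(Qx[n]+o(\|x[n]\|)\big),\qquad
Q=\begin{bmatrix}50&70\\35&50\end{bmatrix}A .
\]
The matrix $Q$ has trace $-5$ and determinant $2150$, so its eigenvalues have
negative real part. Hence $Q^TP+PQ=-\mathrm{Id}$ for some positive definite $P$.
At each late step $x^TPx$ \emph{increases} by $(1+o(1))\alpha_n\|x[n]\|^2$, a
contradiction. So there is a non-zero limit point. On $\K=\R^2$ the same
computation gives $\|x[n]\|\to\infty$, although $U$ is coercive.
\end{example}

\begin{example}[Stiff surrogates; (R2) fails]\label{ex:2}
Let $f_n(x)=f(x)=x$ on $[-1,1]$, so that only $-1$ is stationary. Use the standard
surrogate of curvature $L_n=100/c_n$. Then \eqref{eq:Sa} and \eqref{eq:Sb} hold,
with either $\tau_n=1$ or $\tau_n=L_n$. Starting from $0$, we have
$x[n+1]=x[n]-\alpha_n/L_n$. Since $\sum\alpha_n/L_n\le0.11$, the iterates converge
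to a point of $[-0.11,0]$.
\end{example}

\begin{example}[Pointwise convergence of gradients; (R3) fails]\label{ex:3}
Again let $f(x)=x$ on $[-1,1]$. Take a smooth $\chi:\R\to[0,1]$ supported in
$[\frac12,3]$ and equal to $1$ on $[1,2]$, and let
\[
f_n(x)=x-c_n\int_0^{x/c_n}\chi(s)\,ds .
\]
Then $f_n\to f$ uniformly, and $f_n'(x)=1-\chi(x/c_n)\to1$ for every $x$. We may
take $L_n=O(1/c_n)$. Differentiating in $c_n$ gives $\eta_n=O(1/n)$ and
$\zeta_n=O(c_{n-1}-c_n)$. So \eqref{eq:Sa} and \eqref{eq:Sb} hold.

Start from $x[0]=1$. An iterate in $[c_n,2c_n]$ does not move, and a larger one
decreases by at most $\alpha_n\le c_n$. So $x[n]\ge c_n$ for all $n$. An iterate
above $3c_n$ decreases by exactly $\alpha_n$, so the limit cannot be positive.
Thus $x[n]\to0$, which is not stationary.
\end{example}

\begin{example}[Slowly changing approximations; (R4) fails]\label{ex:4}
The mechanism here is the known link between the failure of Sard's property and
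chain recurrence of gradient flows \cite{Hurley}. By Whitney \cite{Whitney}, there
are $h\in C^1(\R^2)$ and an arc $\Gamma$ from $a$ to $b$ such that $\nabla h=0$ on
$\Gamma$, $h(a)=0$ and $h(b)=1$. Let $F\in C^1(\R^3)$ have compact support and
equal $h(w)(1+\cos t)$ for $(w,t)$ near $\Gamma\times[0,\pi]$. Then
$\nabla F(b,t)=(0,-\sin t)$, while $\nabla F=0$ on the path
\[
(\Gamma\times\{\pi\})\cup(\{a\}\times[0,\pi])\cup(\Gamma\times\{0\})
\]
from $(b,\pi)$ to $(b,0)$. Inside a fixed large open ball, let $O_j$ be the
component of the open set $\{\|\nabla F\|<1/j\}$ that contains this path.

Put $s_k=1/(k+1)$, and build a sequence $z_k$ in laps. Lap $j$ starts in $O_j$ and
follows a polygon in $O_j$, in steps of length at most $s_k/j$, to a point $(b,t)$
with $0<t<1$. It then takes gradient steps $t\mapsto t+s_k\sin t$ until $t>2$ and
$(b,t)\in O_{j+1}$. Both phases end because $\sum s_k=\infty$. The non-stationary
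point $(b,\pi/2)$ is a limit point of $z_k$, and
$z_{k+1}=z_k-s_k(\nabla F(z_k)+o(1))$.

Take mollifications of $F$ with $C^1$ errors at most $2^{-j}$, and repeat each
sufficiently often. This gives $\Phi_k\to F$ in $C^1$, with
$\sum_k\sup|\Phi_{k+1}-\Phi_k|<\infty$ and with $\nabla\Phi_k$ Lipschitz with
constant $O(\log(k+2))$. For some $v_k\to0$,
\begin{equation}\label{eq:lap}
z_{k+1}=z_k-s_k(\nabla\Phi_k(z_k)+v_k).
\end{equation}
Let $\K$ be a box so large that the constraints below are inactive. One node with
$f_k=\Phi_k+v_k^Tx$ generates \eqref{eq:lap}, which already refutes the printed
part (a).

To satisfy \eqref{eq:Sb} too, take two nodes and one block, with $f_1=f_2=F/2$ and
standard surrogates of curvatures $2/3$ and $2$. The approximations are $\Phi_k/2$
at time $3k$, and $\Phi_k/2\pm v_k^Tx$ at times $3k+1$ and $3k+2$, with the plus
sign for node 1. Let $W[3k+1]$ be the identity, and let all other weights be
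$1/2$. At time $3k+2$ use the step $s_k$ and exact solutions. At other times let
$\alpha_n=2^{-n}$, $\epsilon_n=\operatorname{diam}\K$ and $x_i^{inx}=x_i$. Then
$2y_i[3k+2]=\nabla\Phi_k(z_k)\pm2v_k$, and the update at that time is
\eqref{eq:lap}. Since $\eta_n\to0$ and $\eta_{3k+2}=0$, both \eqref{eq:Sa} and
\eqref{eq:Sb} hold with $\tau_n=2/3$.
\end{example}

\subsection{An Example with Infinite Gradient on the Boundary}

\begin{example}\label{ex:c}
Keep the defaults above. On $[0,1]\times[-1,1]$ let $F(s,t)=\sqrt s\pm t^2$ and
$F_n(s,t)=\sqrt{s+c_n}\pm t^2$, continued affinely in $s$ for $s<0$. Then
$L_n=O(n^{3/20})$, $\eta_n=O(n^{-19/20})$ and
$\zeta_n=\sqrt{c_{n-1}}-\sqrt{c_n}$, so \eqref{eq:Sa}, \eqref{eq:Sb} and (R4) hold.
Iterates started at the origin stay there, because $\nabla F_n(0,0)$ is a positive
multiple of $(1,0)$. With the plus sign the origin is the global minimum. With the
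minus sign it is not a local minimum. This proves Theorem~\ref{thm:main}(c).
\end{example}

\subsection{Relaxing Compactness}\label{sec:unb}

By Example~\ref{ex:1}, coercivity and the printed hypotheses do not keep the
iterates bounded. With bounded gradients, our argument gives the following.

\begin{proposition}\label{prop:unb}
Let $\K$ be closed and convex, $U$ coercive, and $G$ finite, convex and Lipschitz
on $\K$. Suppose that $\tau_n$ and $\sup_\K\|\nabla f_{i,n}\|$ are bounded in $n$.
Assume L, N, F$'$, \eqref{eq:Sa}, (R1), $\sum\zeta_n<\infty$ and
$\sum\alpha_n\hat\eta_n/\tau_n<\infty$. Then the nodes reach consensus and
$\xb[n]$ is bounded. If the $\xt_i[n]$ are bounded, as they are when
$\inf\tau_n>0$, then every regular limit point is stationary.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unb}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We derived the convergence of localized NEXT with successive smoothing from one
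mixing lemma and one descent inequality. The printed stationarity assertion is
false, and we proved it under conditions whose omission leads to counterexamples.
One consequence is practical: if a surrogate couples blocks held by different
numbers of nodes, the original steps can be unstable, and scaling the step of block
$m$ by $I_m/I$ removes this instability.

\appendix
\section{Proof of the Main Result}\label{app:proof}

We first bound the consensus and tracking errors. We then show that the objective
decreases by $\alpha_n$ times a gap, and that the gap stays positive near a
regular non-stationary point.

\subsection{Notations}

Constants $C$ do not depend on $n$. The map $a\mapsto\hat a$ is convolution with a
summable sequence, so it preserves both $\ell^2$ and convergence to zero. The
consensus and tracking errors are
\[
e_n=\max_{m,\,i\in\N_m}\|x_i^m[n]-\xb^m[n]\|,\qquad
\delta_n=\max_{m,\,i\in\N_m}\|I_my_i^m[n]-\nabla_mF_n(\xb[n])\| .
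\]
At time $n$, let
\[
\phi^m(u)=\nabla_mF_n(\xb[n])^T(u^m-\xb^m[n]),
\]
with $G(u^c)-G(\xb^c[n])$ added when $m=c$. Each $\phi^m$ is convex and vanishes at
$\xb[n]$. For a class $T$, let $\omega_T$ be the common value of its $\omega_m$,
and let $\phi_{i,T}=\sum_{m\in T\cap\Sc_i}\phi^m$. The \emph{gap} is
\[
\Delta_n=\sum_{i,T}\omega_T\sup_{u\in\K}
\big\{\phi_{i,T}(x_i[n])-\phi_{i,T}(u)-D_{i,n}(u;x_i[n])\big\}.
\]
Every supremum is non-negative, since $u$ may agree with $x_i[n]$ on $\Sc_i$.

\subsection{Key Proposition}

``Case (a)'' means that $\nabla f_{i,n}\to\nabla f_i$ uniformly for all $i$, and
``case (b)'' means that (R4) holds.

\begin{proposition}\label{prop:key}
Assume A, L, N, F$'$ and \eqref{eq:Sa}. In (ii) and (iii), assume also (R1) and
\eqref{eq:weak}.
\begin{itemize}
\item[(i)] $\alpha,e\in\ell^2$, and $\|\xb[n+1]-\xb[n]\|\le C\alpha_n$.
\item[(ii)] In case (a), $\delta_n\to0$. In case (b),
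$\sum\alpha_n\delta_n<\infty$.
\item[(iii)] In either case there are $V_n=U(\xb[n])+o(1)$ and $\sigma_n\to0$ with
$V_{n+1}\le V_n-\alpha_n(\Delta_n-\sigma_n)$. In case (b) we may take $\sigma_n=0$.
\item[(iv)] If a subsequence of $\xb[n]$ tends to a regular non-stationary point
$x^*$, then $\liminf\Delta_n>0$ along it.
\end{itemize}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:key}}

\noindent\textbf{(i)} By F$'$, inserting the term $\nabla\ft_{i,n}(u;u)$,
\begin{equation}\label{eq:tauL}
\tau_n\|u-v\|\le\|\nabla\ft_{i,n}(u;v)-\nabla\ft_{i,n}(v;v)\|\le2L_n\|u-v\|
\end{equation}
for $u,v\in\prod_{m\in\Sc_i}\K_m$. So $\tau_n\le2L_n$, and \eqref{eq:Sa} gives
$\alpha\in\ell^2$. As $\K$ is bounded, \eqref{eq:x} is averaging with a
perturbation of size $O(\alpha_n)$. Lemma~\ref{lem:mix} gives $e\in\ell^2$.
Averaging \eqref{eq:x} over $\N_m$ gives
\begin{equation}\label{eq:avg}
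\xb^m[n+1]=(1-\theta_m\alpha_n)\,\xb^m[n]
+\alpha_n\omega_m\sum_{i\in\N_m}x_i^{m,inx}[n].
\end{equation}
This is a convex combination of points of $\K_m$, and the last claim follows.

\medskip
\noindent\textbf{(ii)} By \eqref{eq:y} and induction,
$\sum_{i\in\N_m}y_i^m[n]=\sum_{i\in\N_m}g_i^m[n]$. With $g[-1]=0$,
Lemma~\ref{lem:mix} therefore gives
\[
\delta_n\le C\sum_{l=0}^n\rho^{n-l}\|g[l]-g[l-1]\|
+\sum_i\|\nabla f_{i,n}(x_i[n])-\nabla f_{i,n}(\xb[n])\| .
\]
Let $p_0=1$ and $p_l=\max_i\|x_i[l]-x_i[l-1]\|\le C(e_l+e_{l-1}+\alpha_{l-1})$, so
that $p\in\ell^2$. In case (a) each $\nabla f_i$ is uniformly continuous, and both
sums tend to zero because $p_n,e_n\to0$. In case (b), use
$\|g[l]-g[l-1]\|\le C(L_np_l+\eta_l)$ for $l\le n$ to get
\begin{equation}\label{eq:delta}
\delta_n\le CL_n(\hat p_n+e_n)+C\hat\eta_n .
\end{equation}
The sequences $L_n\alpha_n$, $\hat p_n$ and $e_n$ are in $\ell^2$, so
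Cauchy--Schwarz and (R4) give $\sum\alpha_n\delta_n<\infty$.

\medskip
\noindent\textbf{(iii)} We omit the index $[n]$. Up to a constant, the objective
\eqref{eq:sub} is
\[
D_{i,n}(u;x_i)+\sum_T\phi_{i,T}(u)
+\sum_{m\in\Sc_i}\big(I_my_i^m-\nabla_mF_n(\xb)\big)^Tu^m .
\]
By (R1), $D_{i,n}(\cdot\,;x_i)$ is a sum of one term per class. Normalize each term
to vanish at $x_i$. Each is then non-negative, as one sees by varying that class
alone. Since $\K$ is a product, $\xt_i$ minimizes the part of the objective
belonging to each class separately. Hence, for all $T$ and $u\in\K$,
\begin{equation}\label{eq:test}
\phi_{i,T}(\xt_i)\le\phi_{i,T}(u)+D_{i,n}(u;x_i)+C\delta_n .
\end{equation}

Let $\Lambda_n$ be a Lipschitz constant of all the $\phi^m$ on $\K$. Then
$|\phi_{i,T}(x_i)|\le C\Lambda_ne_n$. Apply convexity to \eqref{eq:avg}, replace
$x_i^{inx}$ by $\xt_i$, and take the infimum over $u$ in \eqref{eq:test}:
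\begin{equation}\label{eq:descent}
\sum_m\phi^m(\xb[n+1])\le\alpha_n\sum_{i,T}\omega_T\,\phi_{i,T}(x_i^{inx})
\le-\alpha_n\Delta_n+C\alpha_n\big(\delta_n+\Lambda_n(e_n+\epsilon_n)\big).
\end{equation}
The left side equals
$\nabla F_n(\xb[n])^T(\xb[n+1]-\xb[n])+G(\xb[n+1])-G(\xb[n])$.

In case (a), we may take $\Lambda_n\le C$. By uniform convergence and uniform
continuity of the gradients, the left side is
$U(\xb[n+1])-U(\xb[n])+o(\alpha_n)$. Since $\delta_n,e_n\to0$, we can take
$V_n=U(\xb[n])+C\sum_{k\ge n}\alpha_k\epsilon_k$.

In case (b), we may take $\Lambda_n\le CL_n$. Indeed, for $u\in\K$, Taylor's bound
and Assumption N give
\[
|\nabla F_n(\xb)^T(u-\xb)|\le|F_n(u)-F_n(\xb)|+CL_n\le CL_n ,
\]
and on the finite-dimensional space of affine functions on $\K$, the supremum norm
controls the Lipschitz constant. Taylor's bound also turns \eqref{eq:descent} into
\begin{gather*}
U_{n+1}(\xb[n+1])\le U_n(\xb[n])-\alpha_n\Delta_n+r_n,\\
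r_n=\zeta_{n+1}+C\alpha_n\delta_n+CL_n\alpha_n(\alpha_n+e_n+\epsilon_n).
\end{gather*}
By (i), (ii), (R4) and \eqref{eq:weak}, $\sum r_n<\infty$. Take
$V_n=U_n(\xb[n])+\sum_{k\ge n}r_k$.

\medskip
\noindent\textbf{(iv)} By (i), along the subsequence $x_i[n]$ tends to $x^*$ on
$\Sc_i$. It suffices to bound one supremum in $\Delta_n$ from below.

Suppose that $\nabla F(x^*)$ is finite. The convex function
$\psi(u)=\nabla F(x^*)^Tu+G(u^c)$ is a sum over blocks, and $x^*$ does not minimize
it. So some $z\in\K$, differing from $x^*$ in a single block $m$, has
$\kappa:=\psi(x^*)-\psi(z)>0$. Fix $i\in\N_m$ and the class $T\ni m$, and test with
$u=x^*+t(z-x^*)$, where $0<t<1$. By (R3),
\[
\phi_{i,T}(x_i[n])-\phi_{i,T}(u)\to\psi(x^*)-\psi(u)\ge t\kappa .
\]
By (R2), $\limsup D_{i,n}(u;x_i[n])\le t\kappa/2$ if $t$ is small. Hence
$\liminf\Delta_n\ge\omega_Tt\kappa/2$.

Otherwise $x^*$ is interior and $\|\nabla F_n(\xb[n])\|\to\infty$. Split the
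subsequence according to the index and sign of the largest coordinate, in absolute
value, of this gradient. Obtain $u$ by moving $x^*$ a small distance $t$ in that
coordinate, against that sign. Choose $i$ and $T$ for its block as before. Then
$D_{i,n}(u;x_i[n])$ is bounded by (R2), and the supremum is at least
$(t-o(1))\|\nabla F_n(\xb[n])\|_\infty-C\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:final}

Boundedness holds because $\xb[n]\in\K$, and consensus follows from (i). For (a)
and (b) we may assume that a regular point $x^*$ exists. Strong convexity gives
$D_{i,n}(u;x^*)\ge\frac{\tau_n}2\sum_{m\in\Sc_i}\|u^m-x^{*m}\|^2$, so (R2) forces
$\tau_n$ to be bounded. Then \eqref{eq:Sa} implies \eqref{eq:weak}, and all of
Proposition~\ref{prop:key} applies. Note that $U$ is continuous, so $V_n$ is
bounded.

\emph{If $V_n$ converges, then every regular limit point $x^*$ is stationary.}
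Suppose not. By (i), (iii) and (iv), there are $r,\gamma,\gamma'>0$ such that
\[
V_n-V_{n+1}\ge\gamma\alpha_n\ge\gamma'\|\xb[n+1]-\xb[n]\|
\]
whenever $n$ is large and $\|\xb[n]-x^*\|\le r$. Choose a large $k$ such that
$\|\xb[k]-x^*\|\le r/2$ and $|V_k-V_n|\le\gamma'r/2$ for all $n\ge k$. Summing the
display shows by induction that $\|\xb[n]-\xb[k]\|\le r/2$ for all $n\ge k$. The
display then holds for all $n\ge k$, which contradicts $\sum\alpha_n=\infty$.

Under (R4), $V_n$ is non-increasing and so converges. This proves (b), and also the
assertion of (a) under (R4).

In (a), if no limit point were stationary, then (iv) and compactness would give
$\liminf\Delta_n>0$. This would force $V_n\to-\infty$, which is impossible.

Finally, suppose that the stationary values have empty interior and that $V_n$
does not converge. Choose $v$ strictly between $\liminf V_n$ and $\limsup V_n$ that
is not a stationary value. Then $V_n<v\le V_{n+1}$ for infinitely many $n$. By (i),
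$V_{n+1}-V_n\to0$. So along a subsequence of these times, $\xb[n]$ tends to a point
with $U=v$, which is not stationary. By (iii) and (iv), $V_{n+1}<V_n$ at late
times of this subsequence, a contradiction. Hence $V_n$ converges, and (a)
follows. \qed

\subsection{Proof of Proposition~\ref{prop:unb}}\label{app:unb}

The $g_i[n]$ are bounded, so the $y_i[n]$ are bounded by Lemma~\ref{lem:mix}.
Comparing \eqref{eq:sub} at $\xt_i$ and at $x_i$ gives
$\|\xt_i-x_i\|\le C/\tau_n$. The perturbation in \eqref{eq:x} is thus
$O(\beta_n)$, where $\beta_n=\alpha_n(1/\tau_n+\epsilon_n)$, and
$(L_n\beta_n)\in\ell^2$ by \eqref{eq:Sa}. As in (i) and (ii), $e,p\in\ell^2$, and
\eqref{eq:delta} gives $\sum\alpha_n\delta_n/\tau_n<\infty$.

Restrict the suprema in $\Delta_n$ to those $u$ within distance $1$ of $x_i[n]$ on
$\Sc_i$. This does not affect (iv). The error in \eqref{eq:test} becomes
$C\delta_n/\tau_n$, the Taylor error becomes $CL_n\beta_n^2$, and
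$\Lambda_n\le C$. So $r_n$ is still summable and $V_n$ is non-increasing. By
coercivity $\xb[n]$ is bounded, and hence $V_n$ converges.

If the $\xt_i[n]$ are bounded, then
$\|\xb[n+1]-\xb[n]\|\le C\alpha_n+C\alpha_n\epsilon_n$. The last term is summable,
so its total after a late time $k$ is less than $r/4$. The trapping argument of
Appendix~\ref{app:final} then applies, with $k$ chosen so that
$|V_k-V_n|\le\gamma'r/4$ for $n\ge k$. \qed

\section{A Technical Lemma}\label{app:lemma}

The following estimate is standard; see \cite{NOOT} for a quantitative form.

\begin{lemma}\label{lem:mix}
Under Assumption L there are $C$ and $\rho\in(0,1)$ with the following property.
If $v[0]=b[0]$ and $v[n+1]=W^m[n]v[n]+b[n+1]$, then each $v_i[n]$ differs from the
mean of $v[n]$ by at most $C\sum_{l=0}^n\rho^{n-l}\|b[l]\|$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $v_i$. A doubly stochastic $W$ preserves means and
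satisfies
\[
\|v\|^2-\|Wv\|^2=\tfrac12\sum_{i,j,k}w_{ij}w_{ik}(v_j-v_k)^2\ge0 .
\]
As the diagonal is positive, equality forces $v_j=v_i$ whenever $w_{ij}>0$, and
then $Wv=v$. By connectivity, the product over a window $kB\le n<(k+1)B$ preserves
the norm of constant vectors only. The admissible $B$-tuples of matrices form a
compact set, so these products contract zero-mean vectors by a common factor
$\rho^B<1$. Any $s$ consecutive times contain at least $s/B-2$ full windows. Now
subtract the means and unroll the recursion.
\end{proof}

\end{document}
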